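\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\Psst}{\textsc{Psst}}

\title{A Weighted-Count Proof of the Error Bound for\\
Prompt Scaling via Sequential Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompt Scaling via Sequential Trimming (\Psst) learns, within a fixed budget,
which prompt and how many completions to request from a language model in each
user context. Its error bound involves the smaller of two complexity terms.
The existing proof treats them by two separate counting arguments and imports
the harder one from the analysis of Sequential Halving. We obtain both terms
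from one application of Markov's inequality, in which each rival of the best
arm is weighted by how unlikely it is to win their comparison. The proof uses
only Hoeffding's, Markov's and the AM--GM inequalities. It covers shared
samples, integer rounding and any number of arms. The bound as originally
printed is false, because its exponent lacks a scale factor. For utilities of
range $W$, we prove it with the factor $2W^2$ and show that no smaller factor
is valid. For independent scores of unit range, the same proof gives the
printed bound exactly.
\end{abstract}

\section{Introduction}

The best prompt for a black-box language model depends on how many completions
will be drawn and on how they will be aggregated. \citet{mahmud} model this
joint choice as contextual best-arm identification and solve it with \Psst, a
halving algorithm that shares observations between contexts and between
inference scales. Their main theorem bounds the probability that \Psst{}
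returns a suboptimal arm in some context.

The proof of that theorem counts the rivals that overtake the best arm in a
round. A plain count is governed by the closest rival, so it yields only the
first of the two complexity terms. For the second, the count is repeated after
setting aside the best quarter of the active arms, a step for which the reader
is referred to \citet{karnin}.

We replace both counts by a single weighted count. Each rival receives a weight
inversely proportional to the bound on its chance of overtaking the best arm.
Every rival then contributes at most a constant in expectation, and none has to
be set aside. The resulting exponent is an average of squared gaps. The two
complexity terms are two immediate lower bounds on this average.

We first show that the printed statement needs a scale factor in its exponent
(Proposition~\ref{prop:false}). We then prove the corrected statement for every
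instance and budget, with the original algorithm, complexity terms and
prefactor (Theorem~\ref{thm:main}). Finally, we show that our scale factor is
the smallest possible (Proposition~\ref{prop:sharp}). The two propositions
only justify the form of the theorem; its proof uses neither.

\section{Related Work}

Applying Markov's inequality to the number of arms that overtake the best one
goes back at least to Median Elimination \citep{evendar}. The argument closest
to ours, and the shortest earlier one that we know for a rank-dependent bound
with a constant prefactor per round, is Lemma~4.3 of \citet{karnin} on
Sequential Halving. We keep its outline of a pairwise estimate, Markov's
inequality and a union bound over rounds, and we change what is counted.
\citet{zhao} give a longer analysis that also covers nearly optimal arms. The
cut at one quarter remains in use, for example in the regret-constrained
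setting of \citet{nouli}.

\citet{shi} brought fixed-budget identification to prompt selection, and
\citet{mahmud} added contexts and inference scales. Sharing completions between
scales makes the estimates of different arms dependent. To handle this we
apply concentration to paired differences, as \citet{baharav} do for
Correlated Sequential Halving.

Weighted counts are also familiar in multiple testing. Markov's inequality
underlies the generalized Bonferroni procedure \citep{lehmann} and its weighted
form \citep{romano}. An indicator divided by a bound on its probability is an
e-value, and e-values can be averaged under arbitrary dependence \citep{vovk}.
Our contribution is the use of this device, together with AM--GM, to analyze a
halving round. We are not aware of an earlier use for that purpose.

\section{Inference-Aware Prompt Optimization}

This section recalls the model and algorithm of \citet{mahmud}, and then tests
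their printed bound on a small example.

\subsection{Problem Formulation}

Let $\cP$ be a finite set of prompts and let
$\cA=\cP\times\{1,\dots,N_{\max}\}$ be the set of arms, with $|\cA|\ge2$.
A \emph{pull} of $(p,N)$ draws a fresh query and then $N$ completions that are
i.i.d.\ given the query and $p$. It uses $N$ units of a budget $T$. A context
$c$, from a finite set $\cC$, assigns weights to the task objectives and to the
cost. The \emph{utility} of the completions is their task reward minus their
weighted total cost. Under \textsc{Best-of-N}, the task reward is the largest
weighted sum of objectives among the completions. Under
\textsc{Majority Voting}, it is a weight times the \emph{credit}, which is
$1/h$ if the correct answer is one of $h$ answers with the most votes, and $0$
otherwise.

Write $Q(c,a)$ for the expected utility of arm $a$. Let $W>0$ be such that, in
each context, all utilities lie in an interval of length $W$. This is not an
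additional hypothesis: such a $W$ exists whenever the objectives are bounded.

In context $c$, number the arms $1,\dots,|\cA|$ from best to worst, and put
$\Delta_{c,i}=Q(c,1)-Q(c,i)$. Let $\bar N_c$ be the average of $N_{\max}$ and
the scale of arm $1$. The complexity terms are
\[
H_1=\max_{c,\;i\ge2}\frac{\bar N_c}{\Delta_{c,i}^2},\qquad
H_2=\max_{c,\;i\ge2}\frac{i\,\bar N_c}{\Delta_{c,i}^2},\qquad
H=\min\bigl(2|\cP|H_1,\;8|\cC|H_2\bigr).
\]
We take each best arm to be unique, since otherwise $H=\infty$ and the bounds
below are vacuous.

\subsection{The \Psst{} Algorithm}

\paragraph{Round Structure.}
There are $R=\lceil\log_2|\cA|\rceil$ rounds, each using fresh data. Every
context starts with all arms active. A context with $m\ge2$ active arms keeps
the $k=\lfloor m/2\rfloor$ arms with the highest estimates, with ties broken
arbitrarily. A sole remaining arm is kept and returned.\footnote{Read
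literally, the original pseudocode can delete the last arm; we follow its
stated intent of one survivor in each context. Our proof also applies to
$k=\lceil m/2\rceil$.} In any given round, $m$ is the same for all contexts.

\paragraph{Allocation and Estimation.}
Call a prompt $p$ active if one of its arms is active in some context, and let
$N_p$ be the largest scale of such an arm. Let $M$ be the sum of $N_p$ over the
active prompts. Each arm $(p,N_p)$ is pulled
\[
t=\bigl\lfloor\lfloor T/R\rfloor/M\bigr\rfloor=\bigl\lfloor T/(RM)\bigr\rfloor
\]
times. For an active arm $a=(p,N)$, each pull is cut into
$\lfloor N_p/N\rfloor$ disjoint blocks of size $N$. We call the average utility
of these blocks the \emph{score} of $a$ on that pull. The estimate of $Q(c,a)$
is the mean of the $t$ scores. A score has expectation $Q(c,a)$ and lies in the
same interval as the utilities. Different pulls are independent, but scores
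computed from the same pull need not be.

\subsection{Motivating Example}

Let $P_{\mathrm{err}}$ be the probability that \Psst{} misses the best arm in
at least one context. For objectives in $[-1,1]$, Theorem~1 of \citet{mahmud}
asserts that
\begin{equation}\label{eq:printed}
P_{\mathrm{err}}\le3|\cC|R\exp\Bigl(-\frac{T}{HR}\Bigr).
\end{equation}
Multiplying all weights by a large constant leaves the run unchanged and sends
$H$ to zero, so the scale of the utilities must enter the bound. Confining the
utilities themselves to $[-1,1]$ is not enough.

\begin{proposition}[Need for a Scale Factor]\label{prop:false}
Inequality \eqref{eq:printed} fails on an instance whose objectives and
utilities all lie in $[-1,1]$.
\end{proposition}

\begin{proof}
Take one context, two prompts, $N_{\max}=1$, zero cost and $T=2t$. Use one
objective of weight $1$ with values $\pm1$, whose means under the two prompts
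are $\pm2/\sqrt t$. Then $R=1$ and $H=t/4$, so \eqref{eq:printed} claims
$P_{\mathrm{err}}\le3e^{-8}<0.0011$. The difference of the two estimates has
mean $4/\sqrt t$ and variance $(2-o(1))/t$. By the central limit theorem,
$P_{\mathrm{err}}\to\Phi(-2\sqrt2)>0.0023$ as $t\to\infty$, where $\Phi$ is the
standard normal distribution function.
\end{proof}

The discrepancy comes from the pairwise estimate in the original Lemma~1. A
factor $1/2$ is lost there when the sample counts are substituted. That
estimate also treats as independent both blocks that share a query and arms
that share completions.

\section{Error Bound via a Weighted Count}

We now state the guarantee with its scale factor.\footnote{Theorem~\ref{thm:main}
is proved in Appendix~A and Proposition~\ref{prop:sharp} in Appendix~B.} We say
that \emph{scores are independent} if, in each context and round, the score
sequences of distinct arms are independent given the earlier rounds. This holds
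when $N_{\max}=1$, and the original proof presupposes it in general.

\begin{theorem}[Error of \Psst]\label{thm:main}
For every instance and every budget $T$,
\[
P_{\mathrm{err}}\le3|\cC|R\,
\exp\Bigl(-\frac{T}{\kappa W^2\min(2|\cP|H_1,\,8|\cC|H_2)\,R}\Bigr)
\]
with $\kappa=2$. If scores are independent, the bound holds with $\kappa=1$.
In particular, $P_{\mathrm{err}}\le\delta$ whenever
$T\ge\kappa W^2HR\log(3|\cC|R/\delta)$.
\end{theorem}

When $\kappa W^2\le1$, for example for independent scores in $[0,1]$, this
gives \eqref{eq:printed} with all its constants. For utilities in any fixed
range, and with no independence between arms, it gives the original budget
guarantee
\[
T=O\Bigl(\min(|\cP|H_1,|\cC|H_2)\,R\log\frac{|\cC|R}{\delta}\Bigr).
\]
The scale factor is not a loss caused by our method.

\begin{proposition}[Optimality of the Scale Factor]\label{prop:sharp}
For every $W>0$ and $0<\beta<2$, there are a budget $T$ and a
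\textsc{Majority Voting} instance, with objectives in $[-1,1]$ and utilities in
$[0,W]$, such that
$P_{\mathrm{err}}>3|\cC|R\exp\bigl(-T/(\beta W^2HR)\bigr)$.
\end{proposition}

\paragraph{Comparison with Earlier Proofs.}
The original proof has one elimination lemma and one union bound for each
complexity term. Written out, its second lemma sorts the active arms, removes
the best quarter, shows that a third of the others must overtake the best arm,
and locates their smallest gap. \citet{karnin} take the number of arms to be a
power of two for this purpose. Our proof has one elimination estimate, which
sums over all rivals. It selects no subset of arms, needs no divisibility, and
does not split according to which complexity term is smaller.

\paragraph{Remark.}
For $N_{\max}=|\cC|=1$ and rewards in $[0,1]$, \Psst{} is Sequential Halving
and $M=m$. Inequalities \eqref{eq:round} and \eqref{eq:two} below then give
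$P_{\mathrm{err}}\le3R\exp(-T/(4H_2R))$. The argument therefore also reproves
the guarantee of \citet{karnin}, for any number of arms and with rounding
included.

\section{Conclusions and Future Work}

One weighted count proves the error bound for \Psst{} with both complexity
terms and with the best possible common scale factor. The instance behind
Proposition~\ref{prop:sharp} concerns the term $2|\cP|H_1$, and we do not claim
that the constant in $8|\cC|H_2$ is separately optimal. Like the original
theorem, ours uses fresh data in each round. It would be useful to have an
equally short analysis of the variant that keeps earlier observations.

\section*{Appendix A}

\subsection{Proof of Theorem 1}

We use Hoeffding's inequality at the threshold $1/2$
\citep[Theorem~1, inequality~(2.1)]{hoeffding}. If $\bar Y$ is the average of
$n\ge1$ independent $[0,1]$-valued variables, not necessarily identically
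distributed, and $\E\bar Y=(1-\Delta)/2$ with $0<\Delta\le1$, then
\begin{equation}\label{eq:hoeffding}
\Pr[\bar Y\ge1/2]\le(1-\Delta^2)^{n/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Shifting and rescaling the utilities changes neither the run nor $W^2H$, so let
them lie in $[0,1]$, with $W=1$. All gaps are then at most $1$, so $H\ge|\cA|$.
If $T<R|\cA|$, the bound exceeds $3/e>1$. Otherwise $t\ge1$ in every round,
because $M\le|\cA|$.

Fix a context $c$ and drop it from the notation. Fix a round that trims
$m\ge2$ arms to $k$, and condition on any earlier history in which arm $1$ is
still active. This fixes $M$, $t$ and the $m-1$ other active arms, which we
call rivals. Put $\gamma=T/(\kappa RM)$, so that $\kappa\gamma<t+1$.

\emph{One comparison.}
Let $X_{ij}$ be the $j$th score of arm $i$, and let $B_i$ be the event
$\sum_jX_{ij}\ge\sum_jX_{1j}$. Apply \eqref{eq:hoeffding} to the $t$
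independent variables $(X_{ij}+1-X_{1j})/2$. If scores are independent, apply
it instead to the $2t$ variables $X_{ij}$ and $1-X_{1j}$. For every rival $i$,
this gives
\begin{equation}\label{eq:pair}
\Pr[B_i]\le(1-\Delta_i^2)^{t/\kappa}\le\tfrac32\,e^{-\gamma\Delta_i^2}.
\end{equation}
The last step absorbs the rounding of $t$: for $u\in[0,1]$, the inequality
$1+x\le e^x$ gives
$(1-u)^t\le e^{-(t-1)u}\cdot\frac12e^{1-2u}\le\frac32e^{-(t+1)u}$.

\emph{The weighted count.}
Define
\[
Z=\sum_{\text{rivals }i}e^{\gamma\Delta_i^2}\,\mathbf 1[B_i],
\qquad
G=\frac1k\sum_{i=2}^{k+1}\Delta_i^2 .
\]
By \eqref{eq:pair}, $\E Z\le\frac32(m-1)\le3k$. If arm $1$ is removed, then
$B_i$ holds for all $k$ survivors. Their squared gaps average at least $G$,
since $G$ averages the $k$ smallest nonzero squared gaps. AM--GM then gives
$Z\ge ke^{\gamma G}$. By Markov's inequality,
\begin{equation}\label{eq:round}
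\Pr[\text{arm $1$ is removed in this round}]
\le3e^{-\gamma G}=3\exp\Bigl(-\frac{T}{\kappa R}\cdot\frac GM\Bigr).
\end{equation}

\emph{The two complexity terms.}
At most $\min(|\cP|,|\cC|m)$ prompts are active, and each adds at most
$N_{\max}\le2\bar N$ to $M$. Also $\Delta_i^2\ge\bar N/H_1$ and
$\Delta_i^2\ge i\bar N/H_2$ for $i\ge2$, and the indices $2,\dots,k+1$ have
average $(k+3)/2\ge m/4$. Hence
\begin{equation}\label{eq:two}
M\le2\bar N\min\bigl(|\cP|,\,|\cC|m\bigr),
\qquad
G\ge\bar N\max\Bigl(\frac1{H_1},\,\frac m{4H_2}\Bigr).
\end{equation}
So $M/G\le\min(2|\cP|H_1,8|\cC|H_2)=H$, and \eqref{eq:round} is at most
$3e^{-T/(\kappa HR)}$ for every history. A union bound over the $|\cC|$
contexts and at most $R$ rounds proves the theorem.
\end{proof}

\section*{Appendix B}

\subsection{Proof of Proposition 2}

We construct two scales of one prompt whose expected utilities nearly tie,
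while their scores differ by almost $\pm1$ on a typical pull. This requires a
query on which voting succeeds only at a large scale. For a given query, let
$f(N)$ be the expected credit with $N$ votes, and put
$\rho(N)=(f(N)-f(1))/(N-1)$ for $N\ge2$.

\begin{lemma}\label{lem:hard}
For every $\varepsilon\in(0,1/2)$ there are a finite answer distribution and an
integer $L\ge1/\varepsilon$ such that $f(1)\le\varepsilon$,
$f(L)\ge1-\varepsilon$, and $\rho(N)<\rho(L)$ for $1<N<L$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge2$. Give the correct answer probability $1/n$. Give each of
$d=\lceil n^{(2j+1)/(2j-1)}\rceil$ wrong answers probability $q=(1-1/n)/d$.

Suppose that $n\to\infty$ and $N/n\to s\in(0,\infty)$. Then $Nq\to0$,
$d(Nq)^{j+1}\to0$ and $d(Nq)^j\to\infty$. By a union bound, with probability
tending to $1$ no wrong answer has more than $j$ votes. A given wrong answer
has exactly $j$ votes with probability $(1+o(1))(Nq)^j/j!$, and two given wrong
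answers both do with $1+o(1)$ times the square of that probability. By
Chebyshev's inequality, the number of wrong answers with exactly $j$ votes
tends to infinity in probability. Thus the credit differs by $o(1)$, in
probability, from the indicator that the correct answer has more than $j$
votes. The Poisson limit of the binomial law gives
\begin{equation}\label{eq:poisson}
f(N)\to F_j(s):=\Pr[\mathrm{Poisson}(s)>j],
\qquad n\rho(N)\to F_j(s)/s .
\end{equation}

For large $n$, the function $\rho$ is positive somewhere and tends to $0$ as
$N\to\infty$. Let $L_n$ be its least maximizer. A single correct vote earns
credit at most $1/N$, so $f(N)\le1/n+\binom N2/n^2$. Together with $f(1)=1/n$
and $f\le1$, this gives
\[
n\rho(N)\le\min\Bigl(\frac N{2n},\,\frac n{N-1}\Bigr).
\]
Since $\liminf n\rho(L_n)>0$ by \eqref{eq:poisson}, the ratio $L_n/n$ stays
bounded away from $0$ and $\infty$. Along a subsequence it converges to some
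$s_j$. By \eqref{eq:poisson}, $s_j$ maximizes $F_j(s)/s$, and
$f(L_n)\to F_j(s_j)$ along this subsequence.

Now fix $\eta\in(0,1)$ and let $j\to\infty$. Chebyshev's inequality gives
$F_j((1+\eta)j)\to1$, so
\[
\frac{F_j(s_j)}{s_j}\ge\frac{1-o(1)}{(1+\eta)j}.
\]
It also gives $F_j(s)/s\le(\eta j)^{-2}$ for $s\le(1-\eta)j$. Hence
$s_j>(1-\eta)j$ for large $j$, and
$\liminf_jF_j(s_j)\ge(1-\eta)/(1+\eta)$. As $\eta$ is arbitrary,
$F_j(s_j)\to1$. Choose $j$ with $F_j(s_j)>1-\varepsilon$, then a sufficiently
large $n$ in its subsequence, and take $L=L_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By scaling the weights, it suffices to treat $W=1$. Choose
$\varepsilon\in(0,1/2)$ with $\beta(1+\varepsilon)<2(1-2\varepsilon)^2$, and
take $f$ and $L$ from Lemma~\ref{lem:hard}. Use one prompt, one context with
unit weights, and $N_{\max}=L$. With probability $\pi$ the query is
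\emph{hard}: it has the answer distribution of the lemma and zero cost.
Otherwise it is \emph{easy}: every completion is correct and costs $1/L$. All
utilities lie in $[0,1]$. Writing $Q_N$ for the value of scale $N$, we have
\[
Q_1-Q_N=(N-1)\Bigl(\frac{1-\pi}{L}-\pi\rho(N)\Bigr),\qquad 2\le N\le L .
\]
At $\pi_0=1/(1+L\rho(L))$, scales $1$ and $L$ tie and all others are strictly
worse.

Fix $z>0$, put $T=RLt$, and let $t\to\infty$. Choose $\pi=\pi_t<\pi_0$ so that
$\Delta=Q_1-Q_L$ satisfies $\sqrt t\,\Delta\to z$. Taking $\pi_t$ rational lets
the queries be drawn uniformly from a finite dataset. For large $t$, scale $1$
is best, scale $L$ is second, and the other gaps are bounded away from zero.
Every round has at least $t$ pulls. So, with probability tending to $1$, scales
$1$ and $L$ both reach the round that selects the single survivor. That round
then has exactly $t$ fresh pulls.

Let $D\in[-1,1]$ be the score of scale $1$ minus that of scale $L$ on one pull.
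On an easy query, $D=1-1/L\ge1-\varepsilon$. On a hard query, its mean is
$f(1)-f(L)\le-(1-2\varepsilon)$. Thus $\E D^2\ge(1-2\varepsilon)^2$, while
$\E D=\Delta\to0$, so the variance of $D$ tends to some
$v\ge(1-2\varepsilon)^2$. The algorithm errs if the $t$ copies of $D$ have a
negative sum. The central limit theorem for bounded triangular arrays gives
\[
\liminf_{t\to\infty}P_{\mathrm{err}}\ge\Phi(-z/\sqrt v).
\]
On the other hand, $H\le2H_1=(L+1)/\Delta^2$ and $(L+1)/L\le1+\varepsilon$, so
\[
\limsup_{t\to\infty}\,3R\exp\Bigl(-\frac T{\beta HR}\Bigr)
\le3R\exp\Bigl(-\frac{z^2}{\beta(1+\varepsilon)}\Bigr).
\]
Neither $R$ nor $v$ depends on $z$. Since
$\log\Phi(-z/\sqrt v)\sim-z^2/(2v)$ as $z\to\infty$, and
$2v>\beta(1+\varepsilon)$, the lower bound exceeds the upper bound for large
$z$. Fixing such a $z$ and then a large $t$ gives the required instance.
\end{proof}

\end{document}
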